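# Pointwise Sliced Mutual Information Can Prefer the Wrong Label on Nearly All Samples: Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise sliced mutual information (PSI) has been proposed as a confidence score, partly on the strength of lower bounds that grow with the sample-wise margin. We determine how much a margin can guarantee about its sign. Throughout, labels are binary and balanced, and PSI is computed from the true distribution. Suppose the features are standard Gaussian in $\mathbb R^d$ and the classes lie at distance $\gamma$ once 10% of the mass is discarded. For small $\gamma$ and $d\ge\gamma^{-2}$, the worst-case probability that PSI prefers the true label is $\exp(-\Theta(\gamma^{-2}))$, with constants independent of $d$. In the matching example the Bayes error is exponentially small, yet PSI ranks nearly all pairs of samples in the reverse order of their margins. With unrestricted features, PSI can prefer the wrong label on nearly all samples of two linearly separable classes in the plane. For every $d\ge2$, the worst-case probability of preferring the wrong label by $t$ nats is $1-et+O(t^2)$ as $t\to0$, and is exactly $1/(1+e^t)$ for $t\ge1$.

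## 1. Introduction

A confidence score should be higher for a correct prediction than for an incorrect one. Wongso, Ghosh & Motani (2025) compare three pointwise information measures in this role. One is PSI, which averages pointwise mutual information (PMI) over random one-dimensional projections of the features.

Their Proposition 6 shows that PMI is constant on non-overlapping classes and so ignores the margin. Their Theorem 2 bounds PSI from below in terms of the margin, the intrinsic dimension and the projected densities. Empirically, they find that PSI tracks the margin best of the three measures but performs poorly in failure prediction. We ask how far their margin bound can be improved.

**Motivation.** Three observations lead us to study the sign of PSI.

1. **The Existing Bound Can Be Negative:** It contains a term $\log(p_{\min}/p_{\max})\le0$ involving the extremes of the projected densities. It leaves open whether a margin makes PSI positive on a typical sample.
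2. **The Mean Says Little:** The mean of PSI is the sliced mutual information (SMI), which is nonnegative. A small set of samples could account for all of it.
3. **Scale Is Discarded:** Wongso et al. pass PSI through a temperature-scaled softmax and evaluate failure prediction by ranks. For that task, small PSI values are harmless if they point the right way.

**Contributions.** For population PSI with balanced binary labels, we prove the following.

1. **A Dimension-Free Margin Guarantee.** With standard Gaussian features and margin $\gamma\le1/4$ on 90% of the mass, the PSI of the true label is positive with probability at least $e^{-C/\gamma^2}$ (Theorem 1).
2. **A Matching Example.** For small $\gamma$ and $d\ge\gamma^{-2}$, the order of this exponent cannot be improved (Theorem 3). The example comes from a method for steering PSI with exponentially little label noise (Theorem 2).
3. **Distribution-Free Bounds.** We bound how often PSI can prefer the wrong label by a gap $t$. For $d\ge2$ the bound is exact when $t\ge1$, and a linearly separable example attains it to first order as $t\to0$ (Theorem 4).

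Appendix A discusses related work, and Appendix B contains the proofs.

## 2. Information-Theoretic Measures

**Notation.** We have $X\in\mathbb R^d$ and $Y\in\{-1,1\}$, and every distribution is *balanced*, meaning $P(Y=1)=1/2$. The direction $\Theta$ is uniform on the unit sphere and independent of $(X,Y)$. Logarithms are natural. Norms and inner products of functions are taken under $P_X$. The letters $c,C$ denote positive absolute constants. Put
$$f(x)=\mathbb E[Y\mid X=x],\qquad m_\theta(x)=\mathbb E[Y\mid\Theta=\theta,\ \Theta^TX=\theta^Tx].$$

**Definition 1 (PMI and PSI).** *For balanced labels, Bayes' rule turns the usual definitions into*
$$pmi(x;y)=\log(1+yf(x)),\qquad psi(x;y)=\mathbb E_\Theta\log(1+ym_\Theta(x)).$$

**Definition 2 (PSI gap).** *Let $\Delta=psi(X;Y)-psi(X;-Y)\in(-\infty,\infty]$. PSI prefers the true label when $\Delta>0$ and the wrong label when $\Delta<0$.*

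A softmax at temperature $\tau$ gives the true label confidence $1/(1+e^{-\Delta/\tau})$. The preference therefore does not depend on the temperature.

**Definition 3 (Gaussian features with a margin).** *The class $\mathcal G(d,\gamma)$ consists of the balanced distributions with $X\sim N(0,I_d)$ for which there are Borel sets $S_1,S_{-1}$ at distance at least $\gamma$ with $P(X\in S_Y)\ge0.9$.*

As in Definition 6 of Wongso et al. (2025), the margin is measured after some mass is discarded, and the boundary may be nonlinear. Halfspace labels show that the class is nonempty for $\gamma\le1/4$.

**The Slicing Operator.** Let $E_\theta$ be the orthogonal projection of $L^2(P_X)$ onto functions of $\theta^TX$, and let $T=\mathbb E_\Theta E_\Theta$. Then $T$ is a positive semidefinite contraction, and
$$Tf=\mathbb E_\Theta m_\Theta,\qquad J:=\langle f,Tf\rangle=\mathbb E\,m_\Theta(X)^2\le\|Tf\|_1. \tag{1}$$
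The inequality $\log(1+v)\le v$ gives
$$psi(x;y)\le y\,Tf(x),\qquad\text{and hence}\qquad\Delta\ge2\,psi(X;Y). \tag{2}$$
For Gaussian features, $\Pi_n$ is the orthogonal projection onto polynomials of degree at most $n$.

## 3. Theoretical Properties

### 3.1. Margin Guarantees

Our starting point holds for any feature distribution.

**Proposition 1 (Positivity and the slicing operator).** *For every balanced distribution with $Tf\ne0$,*
$$P\big(psi(X;Y)>0\big)\ge\frac{\|Tf\|_1^2}{16\,\|Tf\|_2^2}.$$

**Theorem 1 (Dimension-free margin guarantee).** *For all $d\ge1$, $0<\gamma\le1/4$ and $P\in\mathcal G(d,\gamma)$,*
$$P(\Delta>0)\ge P\big(psi(X;Y)>0\big)\ge e^{-C/\gamma^2}.$$

**Remark 1 (On bounds for the mean).** With standard Gaussian features, SMI is at most $J\le d^{-1/2}$ for every balanced labelling, by (2) and Lemma 1 below. A lower bound on SMI therefore cannot be dimension-free. The proof instead shows that in high dimension $Tf$ is close, in relative terms, to a polynomial of degree $O(\gamma^{-2})$.

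### 3.2. Steering PSI

If a labelling is nearly orthogonal to low-degree polynomials, a tiny amount of label noise can dictate its PSI.

**Theorem 2 (Steering).** *Let $M=576\cdot3^9$, let $k\ge1$ be an integer, and let $X\sim N(0,I_d)$ with $d\ge Mk$. Suppose $F:\mathbb R^d\to[-1,1]$ satisfies $\|\Pi_{8k}F\|_2\le3^{-9k}$. Let $g$ be any polynomial of degree at most $k$ with mean zero and $\|g\|_2=1$. Then there are $\eta>0$ and a balanced label $Y$ such that $\|f-F\|_\infty\le5\cdot3^{-k}$ and*
$$\mathbb E\max_{y=\pm1}\left|\frac{psi(X;y)}{\eta}-y\,g(X)\right|\le\left(\frac{Mk}{d}\right)^k.$$

We apply this with $F$ a square wave in $x_1$. Although $F$ is nearly orthogonal to all low-degree polynomials, one of them has the opposite sign to $F$ outside an exponentially small set.

**Theorem 3 (Matching example).** *Let $0<\gamma\le1/4$ and $D=\min\{d,\gamma^{-2}\}\ge C$. Some $P\in\mathcal G(d,\gamma)$ has all of the following properties.*

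1. *PMI is nearly always right: $P(pmi(X;Y)>0)\ge1-e^{-cD}$. In particular, the Bayes error is at most $e^{-cD}$.*
2. *PSI is nearly always wrong: $P\big(psi(X;Y)<0<psi(X;-Y)\big)\ge1-e^{-cD}$.*
3. *PSI reverses the margin: with probability at least $1-e^{-cD}$, of two independent samples, the one farther from the Bayes decision boundary has the smaller $psi(X;Y)$.*

**Corollary 1 (Optimal margin exponent).** *For all sufficiently small $\gamma$ and all $d\ge\gamma^{-2}$,*
$$e^{-C/\gamma^2}\le\inf_{P\in\mathcal G(d,\gamma)}P\big(psi(X;Y)>0\big)\le\inf_{P\in\mathcal G(d,\gamma)}P(\Delta>0)\le e^{-c/\gamma^2}.$$

This follows at once from Theorems 1 and 3.

### 3.3. Distribution-Free Bounds

We now drop the Gaussian assumption. For $t>0$, let $\Psi_d(t)$ be the supremum of $P(\Delta\le-t)$ over all balanced distributions on $\mathbb R^d\times\{-1,1\}$. The corresponding supremum for PMI is $1/(1+e^t)$, which is below $1/2$.

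**Theorem 4 (Worst-case gap).** *Let $d\ge2$. For $t\ge1$ we have $\Psi_d(t)=1/(1+e^t)$. For $0<t<1$,*
$$\frac{1-t}{1-t+et}\le\Psi_d(t)\le\frac1{1+et}.$$
*The lower bound is approached by classes supported on two distinct parallel lines. In particular, $\Psi_d(t)=1-et+O(t^2)$ as $t\to0$.*

For example, $\Psi_d(0.01)$ lies between $0.9732$ and $0.9736$.

**Remark 2 (On the mechanism).** Each line carries a nearly flat density with short, dense patches. A projection compares the density at the sample with the density at an effectively random point of the other line. Most samples lie outside their own class's patches. For them, a typical slice is either nearly neutral or hits a patch of the other class.

### 3.4. Theoretical Takeaways

**T1 Margin:** With standard Gaussian features, small $\gamma$ and $d\ge\gamma^{-2}$, a margin guarantees positive PSI on a fraction $\exp(-\Theta(\gamma^{-2}))$ of the samples, and no more.

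**T2 Margin Sensitivity:** A lower bound that increases with the margin does not make PSI itself increase with the margin. The order can be reversed on nearly all pairs.

**T3 Separability:** For $d\ge2$, linear separability alone guarantees no fixed positive fraction of correct preferences.

**T4 Size of the Failure:** If PSI prefers the wrong label by $t$ on a fraction $1-\varepsilon>1/2$ of the samples, then $t\le\varepsilon/(e(1-\varepsilon))$. The constant $e$ is optimal as $\varepsilon\to0$.

## 4. Failure Prediction

**Goal:** We translate the examples into the AUROC metric used by Wongso et al. (2025).

**Methodology:** A classifier $\hat y$ is scored by the softmax of $psi(x;\cdot)$ at $\hat y(x)$, at any temperature. Its AUROC is the probability that a random correct prediction outscores an independent random incorrect one, with ties counted as one half. PMI is treated in the same way.

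**Results:** One distribution defeats PSI for all classifiers whose error rate is not extreme.

**Corollary 2 (Reversed failure prediction).** *For every $\varepsilon>0$ and $d\ge2$ there is a balanced, linearly separable distribution with the following property. For every classifier with error rate $\rho\in(0,1)$,*
$$\mathrm{AUROC}(\mathrm{PSI})\le\frac{\varepsilon}{\min\{\rho,1-\rho\}},\qquad\mathrm{AUROC}(\mathrm{PMI})\ge1-\frac{\varepsilon}{\min\{\rho,1-\rho\}}.$$
*The same inequalities hold for the distribution of Theorem 3 with $\varepsilon=e^{-cD}$.*

## 5. Reflections

Each slice in PSI is an exact Bayes posterior, so no single slice does worse than chance. Their average can still be wrong on nearly every sample. These failures are present in the population quantity, and more data or more projections will not remove them.

**Limitations.** The results are worst-case statements. They do not show that trained networks produce such features, and they do not cover the Gaussian-fit estimator used in the experiments of Wongso et al. The constants in Theorems 1–3 are far from optimized, so Theorem 3 applies only in very high dimension, whereas Theorem 4 applies in the plane. We do not determine the optimal exponent when $\gamma^{-2}\gg d$, or the exact value of $\Psi_d(t)$ for $0<t<1$.

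## References

- Cannings, T. I. and Samworth, R. J. Random-projection ensemble classification. *JRSS B*, 2017.
- Diakonikolas, I., Kane, D. M., Pittas, T., and Zarifis, N. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.
- Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- Goldfeld, Z. and Greenewald, K. Sliced mutual information: A scalable measure of statistical dependence. *NeurIPS*, 2021.
- Goldfeld, Z., Greenewald, K., Nuradha, T., and Reeves, G. $k$-Sliced mutual information: A quantitative study of scalability with dimension. *NeurIPS*, 2022.
- Hu, Z. et al. InfoAtlas: A foundation model for zero-shot statistical dependence estimate. arXiv:2606.00241, 2026.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
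- Ranjan, R. and Gneiting, T. Combining probability forecasts. *JRSS B*, 2010.
- Semenenko, A., Butakov, I., Frolov, A., and Oseledets, I. Curse of slicing: Why sliced mutual information is a deceptive measure of statistical dependence. arXiv:2506.04053, 2025.
- Shamir, O. Distribution-specific hardness of learning neural networks. *JMLR*, 2018.
- Wongso, S., Ghosh, R., and Motani, M. Using sliced mutual information to study memorization and generalization in deep neural networks. *AISTATS*, 2023a.
- Wongso, S., Ghosh, R., and Motani, M. Pointwise sliced mutual information for neural network explainability. *ISIT*, 2023b.
- Wongso, S., Ghosh, R., and Motani, M. Pointwise information measures as confidence estimators in deep neural networks: A comparative study. *ICML*, 2025.

## A. Related Work

**Sliced Information and Margins.** Goldfeld & Greenewald (2021) introduced SMI, and Wongso et al. (2023a) related it to the margin. Wongso et al. (2023b) introduced PSI and proved a margin bound for symmetric, non-overlapping classes. Theorem 2 of Wongso et al. (2025) generalizes that bound and is the result closest to ours. Our examples are compatible with it because of its density-ratio term.

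**Failures of Slicing.** Goldfeld et al. (2022) show that SMI can decay with the dimension. Semenenko et al. (2025) show that it saturates and favours redundancy, and Hu et al. (2026) give further examples of obscured dependence. These results concern the size of the average. We know of no earlier sharp bound on how often PSI has the wrong sign.

**Pooling Forecasts.** The softmax of PSI is a logarithmic pool of slice posteriors. It is known that pooling calibrated forecasts can destroy calibration (Ranjan & Gneiting, 2010). Cannings & Samworth (2017) bound the risk of voting over selected random projections. Here the pooled forecasts are constrained to be the exact posteriors along uniformly random directions of one distribution.

**Borrowed Techniques.** Using hypercontractivity to show that a low-degree polynomial takes a given sign with some probability is standard (O'Donnell, 2014, Chapter 9). Hiding a signal from random directions by matching Hermite moments follows Diakonikolas et al. (2017). Obtaining bounded moment-matching functions by duality appears in Diakonikolas et al. (2021). Periodic ridge functions are familiar hard instances in learning (Shamir, 2018). Our addition is to prescribe small nonzero moments by inverting $T$, so that they determine PSI.

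## B. Theoretical Analysis & Proofs

### B.1. The Gaussian Slicing Operator

Let $X\sim N(0,I_d)$. We use three standard facts (see O'Donnell, 2014, Chapters 9 and 11).

- **(G1)** $L^2$ is the orthogonal sum of the Hermite spaces $\mathcal H_j$, $j\ge0$. Let $H_j$ be the normalized Hermite polynomial. Then $\mathcal H_j$ is isometric to the space of symmetric $j$-tensors, with $H_j(\theta^Tx)$ corresponding to $\theta^{\otimes j}$ for unit $\theta$.
- **(G2)** A Lipschitz function $\phi$ with components $\phi_j\in\mathcal H_j$ satisfies $\sum_jj\|\phi_j\|_2^2=\mathbb E|\nabla\phi(X)|^2$.
- **(G3)** A polynomial $q$ of degree at most $n$ satisfies $\|q\|_4\le3^{n/2}\|q\|_2$. By Hölder's inequality, $\|q\|_2\le3^n\|q\|_1$.

**Lemma 1 (Spectrum).** *The operator $T$ preserves each $\mathcal H_j$. For $k,n\ge1$:*

*(a) On polynomials of degree at most $k$, its eigenvalues are at least $(k/(3d+6k))^k$. This is at least $(k/(9d))^k$ when $d\ge k$.*

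*(b) On $\bigoplus_{j\ge n}\mathcal H_j$, its norm is at most $(n/d)^{n/2}$.*

*Proof.* The functions $H_j(\theta^Tx)$ form an orthonormal basis of the range of $E_\theta$. So $E_\theta$ acts on $\mathcal H_j$ as the rank-one projection onto $\theta^{\otimes j}$, and $T$ preserves $\mathcal H_j$.

(a) For a symmetric $j$-tensor $A$,
$$\langle A,TA\rangle=\mathbb E\langle A,\Theta^{\otimes j}\rangle^2=\frac{\mathbb E\langle A,X^{\otimes j}\rangle^2}{\mathbb E|X|^{2j}}.$$
The $\mathcal H_j$ component of the polynomial $\langle A,x^{\otimes j}\rangle$ corresponds to $\sqrt{j!}\,A$. This holds for $A=\theta^{\otimes j}$, and such tensors span. Hence
$$\langle A,TA\rangle\ge\|A\|^2\prod_{i=0}^{j-1}\frac{i+1}{d+2i}.$$
Each factor is at most one. For $j\le k$ the product is therefore at least $k!/(d+2k)^k$, and $k!\ge(k/3)^k$.

(b) Let $\Theta'$ be an independent copy of $\Theta$. For $j\ge n$, the squared Hilbert–Schmidt norm of $T$ on $\mathcal H_j$ is
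$$\mathbb E(\Theta^T\Theta')^{2j}\le\mathbb E\,\Theta_1^{2n}=\prod_{i=0}^{n-1}\frac{2i+1}{d+2i}\le(n/d)^n.$$
The last step uses $(2n-1)!!\le n^n$, which is the AM–GM inequality. $\square$

### B.2. Margin Guarantees

**Proof of Proposition 1.** Write $\psi=psi(X;Y)$ and $m=m_\Theta(X)$. Given $(\Theta,\Theta^TX)$, the label equals $\pm1$ with probability $(1\pm m)/2$. Thus $\psi$ is integrable, and
$$\mathbb E\psi=\mathbb E\Big[\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m)\Big]=\mathbb E\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)}\ge\frac J2.$$
By (2), the remainder $R=Y\,Tf(X)-\psi$ is nonnegative. By (1),
$$\mathbb ER=J-\mathbb E\psi\le J/2\le\|Tf\|_1/2.$$
It follows that $\mathbb E|\psi|\ge\|Tf\|_1/2$. Since $\mathbb E\psi\ge0$, the positive part satisfies $\mathbb E\psi_+\ge\|Tf\|_1/4$.

On the other hand, $\psi_+\le|Tf(X)|\,\mathbf 1\{\psi>0\}$ by (2). Cauchy–Schwarz gives $\mathbb E\psi_+\le\|Tf\|_2\,P(\psi>0)^{1/2}$, and the two bounds prove the claim. $\square$

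**Proof of Theorem 1.** The first inequality follows from (2). For the second, let $k=\lceil64/\gamma^2\rceil$. By Proposition 1, it suffices to show that $Tf\neq0$ and $\|Tf\|_1\ge e^{-Ck}\|Tf\|_2$.

Define
$$\phi(x)=\max\{-1,\ 1-2\operatorname{dist}(x,S_1)/\gamma\}.$$
This function takes values in $[-1,1]$, is $(2/\gamma)$-Lipschitz, and equals $y$ on $S_y$. Hence $\langle f,\phi\rangle=\mathbb E[Y\phi(X)]\ge0.8$. By (G2), $\|\phi-\Pi_k\phi\|_2^2\le4/(\gamma^2k)\le1/16$. Therefore
$$\|\Pi_kf\|_2\ge\langle f,\Pi_k\phi\rangle\ge0.8-0.25>\tfrac12. \tag{3}$$
In particular, $Tf\ne0$ by Lemma 1(a).

*Case 1: $d\le50000k$.* By (1), (3) and Lemma 1(a), $\|Tf\|_1\ge J\ge\frac14\,150006^{-k}$. Since $\|Tf\|_2\le1$, the claim follows.

*Case 2: $d>50000k$.* Put $q=\Pi_{4k}Tf$. Lemma 1 and (3) give
$$\|q\|_2\ge\frac12\Big(\frac{k}{9d}\Big)^k,\qquad\|Tf-q\|_2\le\Big(\frac{4k}d\Big)^{2k}.$$
Consequently
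$$\|Tf-q\|_2\le2\,(144k/d)^k\|q\|_2\le\tfrac12\,81^{-k}\|q\|_2.$$
By (G3), $\|q\|_1\ge81^{-k}\|q\|_2$. So $\|Tf\|_1\ge\frac12\,81^{-k}\|q\|_2$, while $\|Tf\|_2\le2\|q\|_2$. $\square$

### B.3. Steering PSI

**Proof of Theorem 2.** Set
$$n=8k,\qquad\kappa=3^{-k},\qquad\lambda=\Big(\frac k{9d}\Big)^k,\qquad\eta=\Big(\frac{8k}d\Big)^{2k}.$$
Then $\eta/\lambda=(576k/d)^k\le3^{-9k}$.

*Step 1: prescribing the low-degree part.* By Lemma 1(a), there is a mean-zero polynomial $h$ of degree at most $k$ with $Th=g$ and $\|h\|_2\le1/\lambda$. Let
$$v=\eta h-(1-3\kappa)\Pi_nF,\qquad\text{so that}\qquad\|v\|_2\le2\cdot3^{-9k}.$$
By (G3), every polynomial $q$ of degree at most $n$ satisfies
$$|\langle v,q\rangle|\le3^n\|v\|_2\|q\|_1\le2\kappa\|q\|_1.$$
The Hahn–Banach theorem extends this functional to $L^1$ with the same bound. So there is a function $u$ with $|u|\le2\kappa$ and $\Pi_nu=v$.

Define $f=(1-3\kappa)F+u$ and $P(Y=y\mid X=x)=(1+yf(x))/2$. Then
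$$|f|\le1-\kappa,\qquad|f-F|\le5\kappa,\qquad\Pi_nf=\eta h.$$
The last identity gives $\mathbb Ef(X)=0$, so the labels are balanced.

*Step 2: the linear term.* By Lemma 1(b), $T$ has norm at most $\eta^2$ on degrees above $n$. Since $\|f\|_2\le1$,
$$\|Tf-\eta g\|_2\le\eta^2,\qquad J\le\eta^2\langle h,g\rangle+\eta^2\le2\eta^2/\lambda.$$

*Step 3: the logarithm.* We have $|m_\theta|\le1-\kappa$. For $|z|\le1-\kappa$,
$$z\ge\log(1+z)\ge\frac z{1+z}\ge z-\frac{z^2}\kappa.$$
Thus $|psi(x;y)-y\,Tf(x)|\le\kappa^{-1}\mathbb E_\Theta m_\Theta(x)^2$ for both labels. Averaging over $X$ gives
$$\mathbb E\max_y|psi(X;y)-y\eta g(X)|\le\eta^2+\frac J\kappa\le\frac{3\eta^2}{\lambda\kappa}.$$
After division by $\eta$, the right side is $3^{k+1}(576k/d)^k\le(Mk/d)^k$. $\square$

**Proof of Theorem 3.** Let
$$k=\lfloor D/(92M)\rfloor,\qquad\omega=8\sqrt k,\qquad F(x)=\operatorname{sign}\sin(\omega x_1).$$
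Taking $C$ large ensures $k\ge4$. It also lets us absorb constant prefactors, so it suffices to bound each exceptional probability by $O(e^{-ck})$.

*Step 1: the square wave has a small low-degree part.* The $\mathcal H_j$ component of $e^{isx_1}$ has squared norm $e^{-s^2}s^{2j}/j!$. Hence
$$\|\Pi_ne^{isx_1}\|_2^2\le\sum_{j\ge0}2^{n-j}e^{-s^2}\frac{s^{2j}}{j!}=2^ne^{-s^2/2}.$$
The Fourier series $F=\frac4\pi\sum_{\ell\text{ odd}}\ell^{-1}\sin(\ell\omega x_1)$ converges boundedly almost everywhere, and so in $L^2$. Therefore
$$\|\Pi_{8k}F\|_2\le\frac4\pi\,2^{4k}\sum_{\ell\ge1}e^{-16k\ell^2}\le2^{4k+1}e^{-16k}\le3^{-9k}.$$

*Step 2: a polynomial of the opposite sign.* Let $g_0$ be the Taylor polynomial of $-\sin(\omega x_1)$ at zero through degree $k-1$. It is nonzero and odd, so it has mean zero. Taylor's theorem gives
$$|g_0(x)+\sin(\omega x_1)|\le\frac{|\omega x_1|^k}{k!}\le\Big(\frac{8e|x_1|}{\sqrt k}\Big)^k. \tag{4}$$
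Since $\mathbb EX_1^{2k}\le k^k$, we get $\|g_0\|_2\le1+(8e)^k\le23^k$. Moreover, (4) is at most $2^{-k}$ when $|x_1|\le\sqrt k/44$. This condition fails with probability at most $2e^{-k/3872}$.

*Step 3: steering.* Apply Theorem 2 with $g=g_0/\|g_0\|_2$, and put $\eta_0=\eta/\|g_0\|_2$. Because $d\ge92Mk$,
$$\mathbb E\max_y|psi(X;y)/\eta_0-yg_0(X)|\le(23Mk/d)^k\le4^{-k}.$$
By Markov's inequality and Step 2, outside an event of probability $O(e^{-ck})$,
$$\max_y|psi(X;y)/\eta_0+y\sin(\omega X_1)|\le2^{1-k}. \tag{5}$$
Also $|f-F|\le5\cdot3^{-k}<1$. So $F$ is the Bayes classifier, and $P(Y\ne F(X))\le\frac52\,3^{-k}$. This proves property 1.

*Step 4: the margin.* Put $a=\pi/\omega$. The distance from $x$ to the Bayes boundary is $r(x)=\operatorname{dist}(x_1,a\mathbb Z)$. The standard normal density $\varphi$ is unimodal, so
$$\sum_{j\in\mathbb Z}\varphi(s+ja)\le1/a+\varphi(0)\le2/a.$$
Thus $V=\omega r(X)\in[0,\pi/2]$ has density at most $4/\pi$.

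The sets $S_y=\{x:F(x)=y,\ r(x)\ge\gamma/2\}$ are at distance at least $\gamma$. Since $\gamma\sqrt k\le0.01$ and $k\ge4$,
$$P(X\notin S_Y)\le16\gamma\sqrt k/\pi+\tfrac52\,3^{-k}<0.1.$$
Hence $P\in\mathcal G(d,\gamma)$.

*Step 5: signs and ranks.* When $Y=F(X)$, we have $Y\sin(\omega X_1)=\sin V$. If (5) also holds, then $psi(X;Y)/\eta_0$ is within $2^{1-k}$ of $-\sin V$, and $psi(X;-Y)/\eta_0$ is within $2^{1-k}$ of $\sin V$. Property 2 follows because $P(\sin V\le2^{1-k})\le2^{2-k}$.

For an independent copy $V'$, concavity of the sine on $[0,\pi/2]$ gives
$$|\sin V-\sin V'|\ge1-\cos|V-V'|\ge|V-V'|^2/3.$$
By the density bound, the left side exceeds $2^{2-k}$ except with probability $O(2^{-k/2})$. When it does, and both samples satisfy (5) and $Y=F(X)$, the sample with the larger $V$ has the smaller PSI. This proves property 3. $\square$

### B.4. Distribution-Free Bounds

**Proof of Theorem 4.** *Upper bounds.* Let
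$$L=\log\frac{1+Ym_\Theta(X)}{1-Ym_\Theta(X)},\qquad B=\{\Delta\le-t\},\qquad q=P(B).$$
The negative part of $L$ is integrable and $\Delta=\mathbb E_\Theta L$. Hence $tq\le\mathbb E[-L\mathbf 1_B]$. With $\beta=\max\{1,t\}$, we claim that
$$\mathbb E[-L\mathbf 1_B]\le e^{-\beta}P(B^c)+(\beta-1)P(B). \tag{6}$$

We prove (6) conditionally on $(\Theta,\Theta^TX)$. Under this conditioning $|L|$ equals a constant $\ell$. If $\ell\in\{0,\infty\}$, then $L\ge0$ almost surely and the claim is immediate.

Otherwise, the events $L=-\ell$ and $L=\ell$ have conditional probabilities $w$ and $e^\ell w$, where $w=1/(1+e^\ell)$. Let $a_-$ and $a_+$ be the conditional probabilities of their intersections with $B$, and put $s=a_--a_+$. The left side of (6) is $\ell s$, so we may assume $s>0$. Since $w\ge a_-$, we have, conditionally,
$$P(B^c)\ge e^\ell w-a_+\ge e^\ell s,\qquad P(B)\ge s.$$
Multiplying the inequality $\ell\le e^{\ell-\beta}+\beta-1$ by $s$ proves (6).

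Thus $(t-\beta+1)q\le e^{-\beta}(1-q)$. This gives $q\le1/(1+et)$ for $t\le1$, and $q\le1/(1+e^t)$ for $t\ge1$.

*Equality for $t\ge1$.* Take $X$ uniform on the two points $(\pm1,0,\dots,0)$. Let $Y=X_1$, flipped independently with probability $1/(1+e^t)$. Almost every projection determines $X$, so $\Delta=-t$ on the flipped samples.

*Lower bound for $0<t<1$.* Fix $\delta\in(t,1)$. Let $W$ be the 1-periodic function equal to $e$ on $[0,\delta)$ and to $1$ on $[\delta,1)$. For $b,K>0$, let $U$ be independent of the balanced label $Y$, with density
$$p(u)\propto\frac{W(Ku)}{1+u^2},\qquad\text{and set}\qquad X=(U,\ bY/2,\ 0,\dots,0).$$
The classes lie on parallel lines at distance $b$.

The ratio $\xi=\Theta_2/\Theta_1$ is standard Cauchy, and $\Theta^TX/\Theta_1=U+bY\xi/2$. At the sample with $U=u$ and $Y=y$, this variable has density $p(u)$ under label $y$ and $p(u+yb\xi)$ under label $-y$. Since $\xi$ is symmetric,
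$$\Delta=\log p(u)-\mathbb E_\xi\log p(u+b\xi).$$
We have $1+(u+v)^2\le(1+u^2)(1+|v|)^2$ for all real $u,v$. So wherever $W(Ku)=1$,
$$\Delta\le2\,\mathbb E\log(1+b|\xi|)-\mathbb E\log W(Ku+Kb\xi).$$

By dominated convergence, we can fix $b$ so that the first term is below $(\delta-t)/2$. As $K\to\infty$, the law of $Kb\xi$ modulo one tends to the uniform law in total variation. The second expectation therefore tends to $\delta$, uniformly in $u$. For large $K$, it follows that $\Delta<-t$ whenever $W(KU)=1$.

Finally, periodic averaging against the integrable weight $1/(1+u^2)$ gives
$$P(W(KU)=1)\longrightarrow\frac{1-\delta}{1-\delta+e\delta}\qquad(K\to\infty).$$
Letting $\delta\downarrow t$ completes the proof. $\square$

### B.5. Failure Prediction

**Proof of Corollary 2.** Take the parallel-line example with $t$ small, or the distribution of Theorem 3. In both cases $P(\Delta\ge0)\le\varepsilon$ and $P(pmi(X;Y)\le0)\le\varepsilon$.

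On the event $\Delta<0$, a correct prediction has PSI confidence below $1/2$, and an incorrect one has PSI confidence above $1/2$. Hence
$$\mathrm{AUROC}(\mathrm{PSI})\le P(\Delta\ge0\mid\hat y(X)=Y)+P(\Delta\ge0\mid\hat y(X)\ne Y)\le\frac{\varepsilon}{\min\{\rho,1-\rho\}}.$$
On the event $pmi(X;Y)>0$, PMI confidence is above $1/2$ for a correct prediction and below $1/2$ for an incorrect one. The same argument then bounds $1-\mathrm{AUROC}(\mathrm{PMI})$. $\square$
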